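# Determining the Lifetime of Invariance under Selective Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

LISA (Yao et al., 2022) interpolates examples that share a label or a domain, with the aim of making predictors domain invariant without constraining the model. Its existing error guarantees concern least squares with far more samples than features. We ask how long invariance survives when a finite training set is mixed again and again, and we answer this for two domains that differ by an additive shift. We first determine how well the domain can be read off a trained model's output, in the worst case over all architectures and training algorithms. Among symmetric mixing laws, exactly one setting of LISA is invariant for every learner and for all time: intra-label mixing with ratio $1/2$. Beta$(\alpha,\alpha)$ ratios do not inherit this property as $\alpha\to\infty$, because the graph of mixed pairs percolates after $\frac12\sqrt{1-V^2}$ epochs, where $V$ is Cramér's V between label and domain. We then compute the group errors of a linear classifier along its gradient flow trajectory. In high dimension, with a strong enough shift, the worst-group error under Beta$(\alpha,\alpha)$ mixing jumps from 0 to 1 at normalized time $e^{(L+o(1))\alpha}$, for an explicit constant $L$.

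## 1 Introduction

A classifier trained on data in which labels are correlated with domains can fail on the groups where the correlation is reversed. LISA addresses this by choosing which pairs are passed to mixup (Zhang et al., 2018). It places no penalty on the model, and Yao et al. (2022) find empirically that the resulting networks reveal less about the domain than networks trained with invariance penalties.

The available theory does not explain this. It treats linear least squares with abundant data, where intra-label mixing and group reweighting have the same limiting worst-group error if the core and spurious features are orthogonal (Welfert et al., 2024). Experiments also attribute much of LISA's gain to the resampling that pair selection induces (Teney et al., 2024). Since the benefit of resampling is known to fade under prolonged training (Byrd & Lipton, 2019; Sagawa et al., 2020), it is natural to ask: *how long does the invariance produced by LISA last?*

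The answer depends on the law of the mixing ratio. Our **contributions** are as follows. (1) We give a formula for the worst-case accuracy of domain prediction over all learners trained on mixed samples. It shows that intra-label midpoint mixing makes every learner invariant indefinitely, and that no other setting does. (2) For continuous mixing laws, we compute how the worst case grows with the number of mixed samples and locate a phase transition. (3) For a linear classifier, we reduce the group errors along the training trajectory to a scalar differential equation. This gives the exponent of the lifetime of Beta mixing and separates the effect of mixing from that of resampling. All results are theoretical.

## 2 Preliminaries

**Data.** The annotations $(y_i,d_i)_{i\le n}$ are fixed, with domains $d_i\in\{\pm1\}$. The inputs are

$$x_i=c_i+d_i\nu+z_i,\qquad c_i\sim Q_{y_i},\quad \nu\sim N(0,\delta I_p),\quad z_i\sim N(0,I_p),\tag{1}$$

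where all the variables on the right are independent and the core laws $Q_y$ are arbitrary. The shift $\nu$ is drawn once. Test points share it and are not mixed. The regime of interest is $\delta\to0$ with $\delta p\to\infty$, so the shift is faint in each coordinate but long overall. Its randomness excludes learners that have $\nu$ built in; Corollary 1(b) treats a fixed shift.

Theorem 1 and Corollary 1(a,b) allow any number of classes and any nonempty groups. Elsewhere we use the proportions analyzed by Yao et al. (2022). Labels are $\pm1$, each majority group ($d=y$) has $n\pi_+/2$ examples, and each minority group ($d=-y$) has $n\pi_-/2$. Here $\pi_\pm=(1\pm V)/2$, and the constant $V\in(0,1)$ is Cramér's V of this table.

**LISA.** To generate a sample, draw $i$ uniformly. With probability $p_{sel}$, draw $j$ uniformly among examples with the same label and the other domain (LISA-L). Otherwise, draw it among examples with the same domain and another label (LISA-D). Output $\lambda x_i+(1-\lambda)x_j$ with the correspondingly mixed label.

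The ratio $\lambda\in[0,1]$ is drawn afresh for each sample from a *mixing law*, which we always assume to be symmetric about $1/2$. An epoch consists of $n$ samples. We call the setting $p_{sel}=1$, $\lambda\equiv1/2$ **midpoint LISA**. The uniform law on $\{0,1\}$ gives group-balanced resampling.

**Invariance.** Let $f:\mathbb R^p\to\{1,\dots,k\}$ be a predicted label, a quantized logit or a quantized representation. Let $\mathrm{TV}_y(f)$ be the total variation distance between the laws of $f(x)$ on the test groups $(y,+1)$ and $(y,-1)$, given $f$ and $\nu$. Then

$$\mathrm{Adp}_y(f)=\tfrac12\big(1+\mathrm{TV}_y(f)\big)$$

is the best balanced accuracy with which the domain can be predicted from $f(x)$ within class $y$. It is a class-conditional version of the metric $\mathrm{IP}_{adp}$ of Yao et al. (2022), with an optimal probe. We write $\Phi$ for the standard normal distribution function.

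## 3 Measuring Domain Exposure in Selective Augmentation

Let $X\in\mathbb R^{n\times p}$ have rows $x_i$. A sequence of $T$ mixed inputs has the form $AX$, where the matrix $A\in\mathbb R^{T\times n}$ is drawn independently of $X$.

A **learner** is any randomized measurable map from $(AX,A,(y_i,d_i)_{i\le n})$ to a function $f$ as above. It may use any architecture, optimizer and training time. Its only restriction is that it sees the inputs through their mixtures.

Let $d=(d_1,\dots,d_n)$, and let $\Pi_A$ be the orthogonal projection onto the row space of $A$. We define the **domain exposure** of $A$ as

$$\kappa(A)=\|\Pi_Ad\|^2\in[0,n].$$

Unmixed data have exposure $n$. For midpoint LISA, $Ad=0$, so the exposure is zero. Test points still contain $\pm\nu$, and a nonlinear model could react to a long vector that it has never seen. Theorem 1 shows that this effect is small, so that exposure determines the worst case.

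## 4 Theoretical Analysis

We address four questions. **Q1**: Which settings make every learner invariant (Section 4.1)? **Q2**: How many mixed samples does it take to expose the domain (Section 4.2)? **Q3**: How long does gradient training take to use the exposure (Section 4.3)? **Q4**: Does LISA-D prevent the eventual failure (Section 4.4)? Proofs are in Appendix A.

### 4.1 Which Settings Make Every Learner Invariant?

**Theorem 1 (Worst-case accuracy of domain prediction).** *Fix any matrix $A$ and any class $y$. Put $\kappa=\kappa(A)$ and $\Gamma=\delta\sqrt{p\kappa/(1+\delta\kappa)}$. For all core laws and every learner,*

$$\mathbb E\,\mathrm{Adp}_y(f)\le\Phi(\Gamma)+\sqrt{\tfrac12\delta\log k}.$$

*Conversely, if the core laws are point masses, some learner with $k=2$ satisfies $\mathbb E\,\mathrm{Adp}_y(f)\ge\Phi(\Gamma)-\sqrt\delta$.*

**Corollary 1 (Characterization of permanent invariance).**

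*(a) Under midpoint LISA, every learner satisfies $\mathbb E\,\mathrm{TV}_y(f)\le\sqrt{2\delta\log k}$ for all $n$ and $T$.*

*(b) Suppose instead that the core laws are supported on a subspace $\mathcal U$ and that $\nu\perp\mathcal U$ is deterministic. Put $\delta=\|\nu\|^2/\dim\mathcal U^\perp$. Under midpoint LISA, every rotation-equivariant learner satisfies $\mathbb E\,\mathrm{TV}_y(f)\le\sqrt{2\delta\log k}+\sqrt\delta$.*

*(c) For every other choice of $p_{sel}$ and mixing law, almost surely $\kappa\ge n(1-V^2)$ for all large $T$.*

Equivariance means that applying an orthogonal map $O$ to the mixed inputs changes $f$, in law, to $f\circ O^\top$. It holds for fully connected networks of any depth trained by SGD from an isotropic Gaussian initialization.

For a classifier, $\mathrm{TV}_y(f)$ bounds the gap between the errors of the two groups in class $y$. Part (a) therefore closes this gap regardless of imbalance or overfitting. By part (c), every other setting eventually admits a learner whose one-bit output identifies the domain, provided $\delta\to0$ and $\min\{\delta p,\delta^2pn\}\to\infty$.

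### 4.2 How Many Mixed Samples Expose the Domain?

Consider the following two-type Galton–Watson tree $\mathcal T$. Its root has type $\pm$ with probability $\pi_\pm$. A vertex of type $\pm$ has Poisson$(\beta/\pi_\pm)$ children, all of the opposite type. The survival probability is $\theta(\beta)=\pi_+\theta_++\pi_-\theta_-$, where $(\theta_+,\theta_-)$ is the largest solution of $\theta_\pm=1-e^{-\beta\theta_\mp/\pi_\pm}$. It is positive exactly when

$$\beta>\beta_c:=\sqrt{\pi_+\pi_-}=\tfrac12\sqrt{1-V^2}.$$

**Theorem 2 (Exposure after $\beta$ epochs).** *Let $p_{sel}=1$ and $T/n\to\beta\in(0,\infty)$. Suppose the mixing laws have no atoms and converge weakly, as $n\to\infty$, to a law on $(0,1)$. Attach independent ratios $\lambda_e$ from the limit law to the edges of $\mathcal T$. Let $W_v$ be the product of $\lambda_e/(1-\lambda_e)$ along the path from the root to $v$. Then, in probability,*

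$$\frac{\kappa(A)}n\to1-\mathbb E\left[\mathbf 1\{|\mathcal T|<\infty\}\,\frac{(\sum_vW_v)^2}{|\mathcal T|\sum_vW_v^2}\right].\tag{2}$$

*The limit is at least $\theta(\beta)$. For Beta$(\alpha,\alpha)$ mixing with $\alpha\to\infty$ at any rate, it equals $\theta(\beta)$.*

For example, suppose $\alpha\to\infty$, $k$ is fixed, $\delta n\to0$ and $\delta^2pn\to\gamma\in(0,\infty)$. By Theorems 1 and 2, the worst-case accuracy of domain prediction tends to $\Phi(\sqrt{\gamma\theta(\beta)})$. It is at chance up to $\beta_c$ epochs and above chance afterwards, however concentrated the mixing law is. For the Colored MNIST proportions of Yao et al. (2022), $V=0.6$ and the threshold is $0.4$ epochs.

### 4.3 How Long Does Gradient Training Stay Invariant?

The learner in the converse of Theorem 1 is designed to find the shift, and it uses $A$ to do so. We now show that ordinary training also finds the shift, although much later.

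Take $c_i=y_i\mu$ and define

$$M=\|\mu\|^2,\qquad K=\delta p,\qquad P=\frac{p}{n(1-V^2)},\qquad V_*=\frac{VP}{K+P}.$$

The first three quantities measure the core feature, the spurious feature and the noise in the group-balanced sample mean.

**Assumption 1.** As $n\to\infty$, the ratio $\rho=M/K>0$ is fixed, $\delta\to0$, and $M/\log n\to\infty$. The mixing law may depend on $n$.

Let $\ell(u)$ be the exponential loss $e^{-u}$ or the logistic loss $\log(1+e^{-u})$. Let $w_t$ be the gradient flow, started at zero, of the LISA-L objective $\mathbb E_{mix}\,\ell(y\,w^\top x_{mix})$. The expectation is over pairs and ratios, with the training set held fixed. Write $E_+(t)$ and $E_-(t)$ for the test errors of $\operatorname{sign}(w_t^\top x)$ on the majority and minority groups. We measure progress by the increasing clock

$$\tau_t=(K+P)\int_0^tG(w_{t'})\,dt',\qquad G(w)=\mathbb E_{mix}\big[-\ell'(y\,w^\top x_{mix})\big].$$

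The mixing law enters through $r=2\lambda-1$ and $\Lambda(\zeta)=\log\mathbb Ee^{\zeta r}$. Define $\zeta$, $q$ and $s$ by

$$\zeta'(\tau)=V_*-\Lambda'(\zeta(\tau)),\quad\zeta(0)=0,\qquad q=\Lambda'(\zeta),\qquad s(\tau)=\frac1\tau\int_0^\tau q.\tag{3}$$

**Theorem 3 (Group errors along the trajectory).** *Suppose Assumption 1 holds. For the exponential loss, uniformly over $t>0$ and with $s=s(\tau_t)$,*

$$E_\pm(t)=\Phi\left(-\frac{M\pm sK+o_P(M)}{\sqrt{M+s^2K+(1-2Vs+s^2)P}}\right).\tag{4}$$

*For midpoint LISA, (4) holds with $s=0$ for both losses, uniformly over $t>0$.*

*Suppose also that $P/M\to\infty$, and let $\tau^0_n\to\infty$. Then for both losses, uniformly over $t$ with $\tau_t\ge\tau_n^0$, equation (4) holds and*

$$\log(Pt)=(1+o_P(1))\int_0^{\tau_t}(1-2Vq+q^2)\,d\tau.\tag{5}$$

The number $s$ is the coefficient of $\nu$ relative to that of $\mu$ in the trained weights. At equal $\tau$, every mixing law has a value of $s$ no larger than that of resampling. Moreover, $s$ is nondecreasing, and

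$$s(\infty)=\min\{V_*,\ \operatorname{ess\,sup}|2\lambda-1|\}.\tag{6}$$

If $p=o(nK)$, which includes the sample sizes studied by Yao et al. (2022), then $V_*\to0$ and all mixing laws perform alike. In higher dimension they separate. Midpoint LISA keeps the error $\Phi(-(1+o_P(1))M/\sqrt{M+P})$ forever, with no stopping time to tune. Every Beta law ends where resampling ends, so $\alpha$ can only delay the failure.

The next theorem computes the delay. For $\rho<V$, let

$$\omega(u)=\frac{2(1+u^2)}{(1-u^2)^2(V-u)}.$$

Let $u_\rho$ be the unique point of $(\rho,V)$ with $\int_0^{u_\rho}(u-\rho)\,\omega(u)\,du=0$, and put

$$L(V,\rho)=\int_0^{u_\rho}(1-2Vu+u^2)\,\omega(u)\,du.$$

**Theorem 4 (Lifetime of Beta mixing).** *Suppose Assumption 1 holds with $\rho<V$, $P/M\to\infty$ and $M^2/P\to\infty$. Let $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ with $\alpha\to\infty$ at any rate, and write $L=L(V,\rho)$. For either loss and every $\varepsilon>0$, the following limits hold in probability.*

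*(a) Uniformly over $0<Pt\le e^{(L-\varepsilon)\alpha}$, both $E_+(t)$ and $E_-(t)$ tend to 0.*

*(b) Uniformly over $Pt\ge e^{(L+\varepsilon)\alpha}$, $E_+(t)\to0$ and $E_-(t)\to1$.*

Thus the classifier outputs the label before the threshold and the domain after it. The conditions on $P$ say that the noise can memorize the training set while the task remains learnable. They hold, for instance, when $M=n$ and $p=n^{5/2}$. With $V=0.6$ and a shift twice as long as the core mean, $L(0.6,1/4)\approx2.1$.

### 4.4 Does Intra-domain LISA Prevent the Failure?

**Proposition 1 (Limit with intra-domain mixing).** *Let $p_{sel}<1$ and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ for any $\alpha>0$. If $x_1,\dots,x_n$ are linearly independent, gradient flow from zero on the LISA cross-entropy of $w^\top x$ converges to a positive multiple of $X^\top(XX^\top)^{-1}y$. Under Assumption 1 with $P/M\to\infty$, the group errors of this limit are given by (4) with $s=V$.*

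The limit is the minimum-norm least-squares classifier of the unmixed data. Under the conditions on $\rho$, $M$ and $P$ in Theorem 4, every Beta law and every $p_{sel}$ therefore end with worst-group error tending to one. Midpoint LISA has worst-group error tending to zero at all times.

## 5 Related Work and Discussion

**Theory of Selective Mixup.** Yao et al. (2022) compare LISA with ERM and vanilla mixup under least squares. The cancellation of the shift at $\lambda=1/2$ can already be seen in their covariance calculation. Welfert et al. (2024) extend the comparison to upweighting and downsampling, and Teney et al. (2024) analyze the resampling induced by pair selection. We know of no earlier invariance guarantee for LISA that holds for arbitrary learners, and no earlier analysis of its duration.

**Reweighting in Overparameterized Models.** The fading of importance weights was studied by Byrd & Lipton (2019), Sagawa et al. (2020) and Zhai et al. (2023). Existing remedies include changes to the loss (Kini et al., 2021; Wang et al., 2022). For cost-sensitive interpolators in a closely related model, Lai & Muthukumar (2024) determine the error exponent up to constants, assuming $p\gtrsim n^2\log n$ and $M\gtrsim n\log n$. Theorem 3 concerns a different family of estimators. For the exponential loss, it gives the leading constant along the whole trajectory, with $M\gg\log n$ and no overparameterization assumption. Its clock follows the normalized view of gradient descent in Ji & Telgarsky (2021).

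**Recovering Data from Mixtures.** Chidambaram et al. (2022) show that generic data are determined by all their pairwise midpoints. They also show that mixup and standard training can give the same linear classifier, and Proposition 1 is the LISA counterpart of that result. Huang et al. (2020) use connectivity of a pairing graph to recover private images from $O(n\log n)$ mixtures. Theorem 2 concerns a shared attribute, which leaks earlier, when a giant component forms.

Midpoint LISA avoids recovery because its pairing graph is bipartite. With three domains, a triangle of midpoints determines its three endpoints, so this protection is specific to two domains.

**Tools.** Lemma 1 below is a consequence of the Gaussian strong data processing inequality (Erkip & Cover, 1998; Anantharam et al., 2013), and we include a short proof. The rank computation in Theorem 2 is classical for gain graphs (Zaslavsky, 2003).

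## 6 Conclusion

We determined how long LISA's invariance lasts under an additive shift between two domains. For midpoint LISA it lasts indefinitely and for every learner. For concentrated Beta mixing, a positive fraction of the maximal exposure appears before half an epoch has passed. Linear gradient training fails only after a time that is exponential in $\alpha$.

These results rely on an additive shift and isotropic noise, and they do not cover CutMix. For nonlinear learners we guarantee invariance but not accuracy. The trajectory results concern gradient flow without an intercept, and we have not tested whether deep networks show the same time scale.

## A Proofs

**Outline of the proof.** For Theorem 1, we split the shift into its posterior mean and a remainder that no short output can detect. For Theorem 2, we compute the exposure on each component of the pairing graph. For Theorem 3, we compare the flow on the data with a flow on the group means, using an inequality that is uniform in time. Theorem 4 then follows from Laplace's method.

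### A.1 Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *Let $e\sim N(0,\delta I)$ and $z\sim N(0,I)$ be independent. Let $F\in\{1,\dots,k\}$ be a function of $e+z$ and of further independent randomness. Then*

$$\mathbb E\,\mathrm{TV}\big(\mathrm{law}(F\mid e),\mathrm{law}(F)\big)\le\sqrt{\tfrac12\delta\log k}.$$

*Proof.* Put $U=e/\sqrt\delta$, $Y=(e+z)/\sqrt{1+\delta}$ and $a=\delta/(1+\delta)$. Then $U=\sqrt a\,Y+\sqrt{1-a}\,W$, where $W$ is standard Gaussian and independent of $(Y,F)$.

Let $h$ denote differential entropy. Lieb's (1978) form of the entropy power inequality states that $h(\sqrt a\,Y'+\sqrt{1-a}\,W)\ge a\,h(Y')+(1-a)h(W)$ for independent $Y'$ and $W$ with densities and finite variances. Applying it given each value of $F$ yields

$$h(U\mid F)\ge a\,h(Y\mid F)+(1-a)h(W).$$

Since $U$, $Y$ and $W$ have equal entropy, $I(U;F)\le aI(Y;F)\le\delta\log k$. Pinsker's and Jensen's inequalities finish the proof. ∎

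**Upper bound.** Reveal the training cores $c_i$ to the learner, so that it can subtract them. If $\kappa>0$, choose an orthonormal basis of the row space of $A$ whose first vector is $\Pi_Ad/\sqrt\kappa$. The other basis vectors are orthogonal to $d$. In this basis the observations are $\sqrt\kappa\,\nu+z'$, with $z'\sim N(0,I_p)$, together with independent noise. If $\kappa=0$, they consist of noise alone.

Hence, given everything the learner has seen and its internal randomness,

$$\nu\sim N(m,\delta'I_p),\qquad\delta'=\frac\delta{1+\delta\kappa}.$$

Unconditionally, $m\sim N(0,(\Gamma^2/p)I_p)$.

Condition on the learner's information, which fixes $f$ and $m$. A test point in domain $\pm1$ is $c\pm m+(\pm(\nu-m)+z)$. By Lemma 1, the law of its output is within expected distance $\sqrt{\delta\log k/2}$ of the law of $f(c\pm m+\sqrt{1+\delta'}\,z)$. These two reference laws are within $2\Phi(\|m\|)-1$ of each other. Therefore

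$$\mathbb E\,\mathrm{Adp}_y(f)\le\mathbb E\,\Phi(\|m\|)+\sqrt{\tfrac12\delta\log k}.$$

Finally, $\mathbb E\,\Phi(\|m\|)\le\Phi(\Gamma)$, because $\Phi$ is increasing and concave on $[0,\infty)$ and $\mathbb E\|m\|^2=\Gamma^2$.

**Lower bound.** The case $\kappa=0$ is trivial. Otherwise, let $Q_y$ be the point mass at $c^{(y)}$. A learner designed for these cores can compute $m$ and output $f(x)=\operatorname{sign}(m^\top(x-c^{(y)}))$. Its accuracy is $\Phi(m^\top\nu/\|m\|)$, and given $m$ the argument has law $N(\|m\|,\delta')$.

For $g\sim N(0,I_p)$, the standard bound $\mathbb E\|g\|\ge p/\sqrt{p+1}$ gives

$$\mathbb E(\|g\|-\sqrt p)^2\le1.\tag{7}$$

Since $\Gamma^2/p\le\delta$ and $\delta'\le\delta$, the argument differs from $\Gamma$ by at most $2\sqrt\delta$ in expectation. The claim follows because $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz. ∎

**Proof of Corollary 1.** Part (a) is the case $\kappa=0$.

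For (b), the midpoint data do not involve $\nu$, and their law is preserved by every orthogonal map that fixes $\mathcal U$ pointwise. By equivariance, $\mathbb E\,\mathrm{TV}_y(f)$ depends on $\nu$ only through its length. We may thus replace $\nu$ by $\nu'=\|\nu\|e/\|e\|$, where $e\sim N(0,\delta I)$ on $\mathcal U^\perp$ is independent of $f$.

Lemma 1, applied in $\mathcal U^\perp$, bounds the expected distance between the output laws for the shifts $\pm e$ by $\sqrt{2\delta\log k}$. Replacing $\pm e$ by $\pm\nu'$ moves each law by at most $\|e-\nu'\|/\sqrt{2\pi}$. By (7), $\mathbb E\|e-\nu'\|\le\sqrt\delta$, which proves (b).

For (c), suppose first that $\lambda$ is not constant. Every example eventually belongs to a pair that has been drawn with two different ratios, and then $\kappa=n$. In the remaining case, $\lambda\equiv1/2$ and $p_{sel}<1$. Once all LISA-D pairs have appeared, $\ker A$ lies in the span of the two orthogonal vectors $(y_i\mathbf 1\{d_i=\pm1\})_i$. The projection of $d$ onto this span has squared length $2(nV/2)^2/(n/2)=nV^2$, so $\kappa\ge n(1-V^2)$. ∎

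### A.2 Proof of Theorem 2

Join two examples by an edge for each row of $A$ that mixes them. Each edge is uniform among the same-label majority–minority pairs. By symmetry of the mixing law, the weights on the majority endpoints are independent copies of $\lambda$, independent of this multigraph.

The exposure is a sum of contributions $\kappa_{\mathcal C}$ over the connected components $\mathcal C$. A vector $a\in\ker A$ satisfies $\lambda_ea_i+(1-\lambda_e)a_j=0$ on each edge. On a tree, the kernel is therefore spanned by $(d_vW_v)_v$, and

$$\kappa_{\mathcal C}=|\mathcal C|-\frac{(\sum_vW_v)^2}{\sum_vW_v^2}.\tag{8}$$

If $\mathcal C$ contains a cycle, possibly a repeated edge, a nonzero kernel vector requires the product of the odds $\lambda_e/(1-\lambda_e)$ around the cycle to equal one. This has probability zero, so $\kappa_{\mathcal C}=|\mathcal C|$ almost surely.

The exposure is nondecreasing in $T$. The right side of (2) is continuous in $\beta$, since $\theta$ and the probability of each finite tree are continuous. We may therefore take $T\sim\mathrm{Poisson}(\beta n)$. For each label, the underlying simple graph is then a random bipartite graph with sides $n\pi_\pm/2$ and independent edges of probability $(2+o(1))\beta/(n\pi_+\pi_-)$. There are $O_P(1)$ repeated edges.

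We use two standard facts about this graph (see Bollobás et al., 2007):

1. For each finite rooted tree, the fraction of vertices whose rooted component is that tree converges in probability to the probability that $\mathcal T$ is that tree.
2. The fraction of vertices in the largest component converges in probability to $\theta(\beta)$.

When $\theta(\beta)>0$, the giant component contains a cycle with high probability. To see this, first reveal Poisson$(\beta n-\sqrt n)$ edges. All degrees are at most $\log n$ with high probability, so the giant component has $\Omega(n/\log n)$ vertices on each side. Each of the remaining Poisson$(\sqrt n)$ edges falls inside it with probability $\Omega(1/\log^2n)$, so at least one does with high probability.

The giant components of the two labels thus contribute $(\theta(\beta)+o_P(1))n$ to the exposure. Given the graph, the contributions (8) of trees of size at most $j$ are independent, bounded and continuous in the ratios. Fact 1 and the law of large numbers give their limit. The remaining vertices have limiting density $\mathbb P(j<|\mathcal T|<\infty)$, which vanishes as $j\to\infty$. This proves (2).

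By Cauchy–Schwarz, the fraction in (2) is at most one. It equals one when all ratios are $1/2$. ∎

### A.3 Proof of Theorem 3

Put $R^2=K+P$ and $b_i=y_id_i$. The signed inputs are $\xi_i=y_ix_i=\mu+b_i\nu+y_iz_i$. Let $\bar\xi_\pm$ be their means over $\{i:b_i=\pm1\}$, and set

$$\hat\mu=\tfrac12(\bar\xi_++\bar\xi_-),\qquad\hat\nu=\tfrac12(\bar\xi_+-\bar\xi_-),\qquad e_i=\xi_i-\bar\xi_{b_i}.$$

A signed mixed sample has the form

$$\xi=\hat\mu+r\hat\nu+\lambda e_i+(1-\lambda)e_j.$$

The indices $i$ and $j$ are marginally uniform on the majority and the minority, and $(i,j)$ is independent of $r$. Hence $\mathbb E_{mix}[\xi\mid r]=\hat\mu+r\hat\nu$.

**Step 1: a typical training set.** Let $C$ denote constants that depend only on $V$ and $\rho$. With probability $1-o(1)$, the following hold.

- **(i)** Up to $o(R^2)$, we have $\|\hat\mu\|^2=M+P$, $\|\hat\nu\|^2=R^2$ and $\hat\mu^\top\hat\nu=-VP$.
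- **(ii)** $\max_i|u^\top e_i|\le C\sqrt{\log n}\,\|u\|=o(R\|u\|)$ for all $u\in\operatorname{span}(\hat\mu,\hat\nu)$.
- **(iii)** $\xi_i^\top(\mu\pm\nu)=M\pm b_iK+o(M)$, uniformly in $i$.
- **(iv)** The empirical covariance matrices of the majority and minority residuals have operator norm at most $C(1+p/n)\le CR^2$.

In (i), the stated values are the means, the standard deviations are $O(R^2/\sqrt p)$, and $p=K/\delta\to\infty$. For (ii), the residuals are Gaussian with covariance at most $I$ and are independent of $(\hat\mu,\hat\nu)$, so a union bound applies. For (iii), a union bound gives $\max_i|z_i^\top(\mu\pm\nu)|\le C\sqrt{M\log n}$, while $\mu^\top\nu$ and $\|\nu\|^2-K$ are $O_P(M/\sqrt p)$. Statement (iv) follows from the bound $2(\sqrt n+\sqrt p)$ on the norm of an $n\times p$ standard Gaussian matrix (Davidson & Szarek, 2001).

We work on this event. It does not depend on $t$ or on the mixing law.

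**Step 2: normalizing the flow.** Write $\varphi=-\ell'$, $S=\int_0^tG$ and $\tau=R^2S$. Then $dw/dS=g$, where $g$ is the mean of $\xi$ under the tilted law with density $\varphi(w^\top\xi)/G$. Since $\varphi$ is decreasing, Chebyshev's association inequality gives $w^\top g\le w^\top\mathbb E_{mix}\xi=w^\top\hat\mu$. Hence

$$\|w\|\le S\|\hat\mu\|\le CRS.\tag{9}$$

If $S$ stayed bounded, $G$ would stay bounded away from zero, which is a contradiction. So $t\mapsto\tau_t$ is a bijection of $[0,\infty)$.

The vector $w/S$ is a convex combination $\sum_ia_i\xi_i$. Put $\bar s=\sum_ia_ib_i\in[-1,1]$, which is the average over $[0,S]$ of the tilted mean of $r$. By (ii) and (iii), for $u\in\operatorname{span}(\hat\mu,\hat\nu)$,

$$\frac{w^\top u}S=(\hat\mu+\bar s\hat\nu)^\top u+o(R\|u\|),\qquad\frac{w^\top(\mu\pm\nu)}S=M\pm\bar sK+o(M).\tag{10}$$

The group errors are $E_\pm=\Phi(-w^\top(\mu\pm\nu)/\|w\|)$.

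Whenever $\bar s=o(1)$, equation (10) with $u=\hat\mu$, together with (9), gives $\|w\|=(1+o(1))S\|\hat\mu\|$. Then (4) holds with $s=0$. This proves the claim for midpoint LISA, where $\bar s=0$.

**Step 3: the flow on the group means.** Define the convex function

$$\psi(v)=\log\mathbb Ee^{-v^\top(\hat\mu+r\hat\nu)}=-v^\top\hat\mu+\Lambda(-v^\top\hat\nu).$$

It is $CR$-Lipschitz because $|\Lambda'|\le1$. Let $dv/dS=-\nabla\psi(v)$ with $v(0)=0$. Then $\hat\zeta=-v^\top\hat\nu$ solves (3) in the time variable $\|\hat\nu\|^2S=(1+o(1))\tau$, with $V_*$ replaced by $-\hat\mu^\top\hat\nu/\|\hat\nu\|^2=V_*+o(1)$. Also $v=S(\hat\mu+\hat s\hat\nu)$, where $\hat s$ is the corresponding running average.

Since $\Lambda'$ is nondecreasing, changing $V_*$ by $a$ changes $\zeta(\tau)$ by an amount between $0$ and $a\tau$. It therefore changes $s=V_*-\zeta/\tau$ by at most $|a|$. Moreover, $|s'(\tau)|=|q-s|/\tau\le2/\tau$. Thus, uniformly in time,

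$$\hat s=s(\tau)+o(1),\qquad\hat\zeta=\zeta(\tau)+o(\tau).\tag{11}$$

**Step 4: comparing the two flows.** Let $H$ be the relative entropy of the tilted law with respect to the untilted one. Both losses satisfy $\varphi(u)\le e^{-u}$, so

$$H\le-w^\top g-\log G(w).$$

The Gibbs variational inequality, statement (ii) and $\|v\|\le CRS$ give

$$-v^\top g-H\le\log\mathbb E_{mix}e^{-v^\top\xi}\le\psi(v)+\eta\tau,$$

where $\eta$ denotes a deterministic sequence tending to zero. Convexity gives $(w-v)^\top\nabla\psi(v)\le\psi(w)-\psi(v)$. Adding these three inequalities yields

$$\frac12\frac d{dS}\|w-v\|^2\le\eta\tau-D,\qquad D:=\log G(w)-\psi(w).$$

Integrating, we obtain

$$R^2\|w-v\|^2+2\int_0^\tau D\,d\tau'\le\eta\tau^2.\tag{12}$$

For the exponential loss, Jensen's inequality given $r$ shows that $D\ge0$.

For the logistic loss, assume $P/M\to\infty$ and put $m_r=w^\top(\hat\mu+r\hat\nu)$. By (i) and (10), after enlarging $\eta$,

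$$m_r=\tau\big(1-V(\bar s+r)+\bar sr+o(1)\big)\ge-\eta\tau.$$

The inequality holds because $1-V(\bar s+r)+\bar sr$ is affine in each variable and nonnegative at the corners of $[-1,1]^2$.

By (iv) and (9), the variance of $w^\top\xi$ given $r$ is at most $C\tau^2$. Cantelli's inequality then gives $\mathbb P_{mix}(w^\top\xi\le m_r+1\mid r)\ge1/(1+C\tau^2)$. Also $\varphi(m_r+1)\ge e^{-m_r-\eta\tau}/(1+e)$. Averaging over $r$, we find

$$D\ge-\eta\tau-C\log(2+\tau).\tag{13}$$

Consequently, (12) gives $\|w-v\|=o(RS)$. This holds for all $\tau>0$ under the exponential loss, and for $\tau\ge\tau_n^0$ under the logistic loss.

**Step 5: the errors.** Take $u=\hat\nu$ in (10) and compare with $v^\top\hat\nu$. This gives $\bar s=\hat s+o(1)=s+o(1)$. By (i),

$$\|w\|^2/S^2=M+s^2K+(1-2Vs+s^2)P+o(R^2).$$

The main term is at least $M+(1-V^2)P\ge R^2/C$. Together with (10), this proves (4).

**Step 6: the training time.** Let $P/M\to\infty$ and $\tau\ge\tau_n^0$. The function $F=-\psi(v)$ satisfies $0\le dF/d\tau\le C$. By (12) and (13), uniformly on $[0,\tau]$, we have $\psi(w)=-F+o(\tau)$ and $D\ge-o(\tau)$. The integral of $D$ over any subinterval is therefore at most $o(\tau^2)$, again by (12).

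Now use

$$R^2t=\int_0^\tau e^{-\psi(w)-D}\,d\tau'.$$

The pointwise bounds give $\log(R^2t)\le F(\tau)+o(\tau)$. For each fixed $a\in(0,1)$, Jensen's inequality on $[(1-a)\tau,\tau]$ gives $\log(R^2t)\ge F(\tau)-Ca\tau-o(\tau)$. Since $R^2/P\to1$, statement (i) and (11) yield

$$\log(Pt)=F(\tau)+o(\tau)=\tau(1-Vs)-\Lambda(\zeta)+o(\tau).$$

By (3), $\Lambda(\zeta)=\int_0^\tau q(V_*-q)$, and $V_*\to V$. The right side is thus $\int_0^\tau(1-2Vq+q^2)+o(\tau)$. The integrand is at least $1-V^2$, which proves (5). ∎

**Properties of $s$.** The function $\Lambda'$ is nondecreasing, with $\Lambda'(0)=0$ and $\Lambda'(\infty)=\operatorname{ess\,sup}|r|$. By (3), $q$ is nondecreasing and converges to the smaller of this value and $V_*$. This gives (6).

For $\zeta\ge0$, symmetry gives $\Lambda'(\zeta)=\mathbb E[r\sinh\zeta r]/\mathbb E\cosh\zeta r\le\tanh\zeta$, with equality for resampling. Resampling therefore has the smallest $\zeta(\tau)$ and the largest $s(\tau)=V_*-\zeta(\tau)/\tau$.

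### A.4 Proof of Theorem 4

Under Beta$(\alpha,\alpha)$, the density of $r$ is proportional to $e^{-(\alpha-1)J(r)}$, where $J(r)=-\log(1-r^2)$. By Laplace's method, $\Lambda'(\alpha z)\to(J')^{-1}(z)$. The convergence is locally uniform because the functions are monotone and the limit is continuous.

The limit is Lipschitz since $J''\ge2$, and $V_*\to V$. By Grönwall's inequality, $q(\alpha\sigma)$ converges locally uniformly in $\sigma\ge0$ to the solution $u(\sigma)$ of

$$J''(u)\,u'=V-u,\qquad u(0)=0.$$

Thus $u$ increases from $0$ to $V$, and $d\sigma=\omega(u)\,du$. It follows that

$$s(\alpha\sigma)\to\frac{\int_0^{u(\sigma)}a\,\omega(a)\,da}{\int_0^{u(\sigma)}\omega(a)\,da},\qquad\frac1\alpha\int_0^{\alpha\sigma}(1-2Vq+q^2)\to\int_0^{u(\sigma)}(1-2Va+a^2)\,\omega(a)\,da.$$

The first limit is the running average of $u$, so it increases strictly from $0$ to $V$. It equals $\rho$ at a unique $\sigma_\rho$. There $u=u_\rho$, and the second limit equals $L$.

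Choose $0<\sigma_-<\sigma_\rho<\sigma_+$ so that the second limit lies in $(L-\varepsilon,L+\varepsilon)$ at both points. Apply (5) at $\tau=\alpha\sigma_\pm$. With high probability, the times in (a) satisfy $\tau_t\le\alpha\sigma_-$, and those in (b) satisfy $\tau_t\ge\alpha\sigma_+$.

Since $s$ is monotone, $\rho-s(\tau_t)$ is bounded below by a positive constant in case (a), and bounded above by a negative constant in case (b). In (4), we have $M-sK=K(\rho-s)$ and $M+sK\ge M$. The denominator is $O(\sqrt P)=o(M)$. Both claims follow wherever (4) applies.

It remains to treat the logistic loss for $\tau_t\le\tau_n^0$. By (9) and (13), $G\ge e^{-C(1+\tau)}$. Since $\varphi\le1$, the tilted density is at most $1/G$, so

$$|\bar s|\le e^{C(1+\tau_n^0)}\,\mathbb E|r|.$$

As $\mathbb E|r|\to0$, we can let $\tau_n^0$ grow slowly enough that $\bar s=o(1)$. Step 2 of Appendix A.3 then gives (4) with $s=0$. ∎

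### A.5 Proof of Proposition 1

The flow stays in the span of the data. On this span, the margins $u_i=y_iw^\top x_i$ are linear coordinates. A majority–minority pair with margins $(u,u')$ has expected loss

$$\Psi_L(u,u')=\mathbb E\,\ell(\lambda u+(1-\lambda)u')$$

under LISA-L. Under LISA-D, its expected loss is

$$\Psi_D(u,u')=\mathbb E\big[\lambda\,\ell(\lambda u-(1-\lambda)u')+(1-\lambda)\,\ell((1-\lambda)u'-\lambda u)\big].$$

Both functions are symmetric. They are strictly convex because $\lambda$ is not constant, so the full objective is strictly convex in the margins.

Under both strategies, the endpoints are marginally uniform on the majority and the minority. By Jensen's inequality, replacing the margins by their majority and minority means does not increase the objective. By symmetry, neither does replacing those two means by their average.

At a common margin $u$, the objective is

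$$p_{sel}\,\ell(u)+(1-p_{sel})\,\mathbb E\big[\lambda\ell(ru)+(1-\lambda)\ell(-ru)\big].$$

This function is coercive and has negative derivative at zero. The unique minimizer of the full objective therefore has all margins equal and positive, and gradient flow converges to it. This proves the first claim.

For the second, let $\Xi$ have rows $\xi_i$. Since $p/(nM)\to\infty$, its mean part has norm $O_P(\sqrt{nM})=o_P(\sqrt p)$. Its noise part has singular values $\sqrt p+O_P(\sqrt n)$ (Davidson & Szarek, 2001). Hence $\|\Xi\Xi^\top/p-I\|=o_P(1)$.

The limit is proportional to $w=\Xi^\top a$, where $a=(p/n)(\Xi\Xi^\top)^{-1}\mathbf 1$ satisfies $\|a-\mathbf 1/n\|_1=o_P(1)$. Statement (iii) gives $w^\top(\mu\pm\nu)=M\pm VK+o_P(M)$. Finally,

$$\|w\|^2=(p/n)\,\mathbf 1^\top a=(1+o_P(1))(1-V^2)P.$$

This is (4) with $s=V$. ∎
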